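# The Weights of Threshold Functions in Small-Weight Multiple Threshold Logic

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear threshold (LT) element outputs the sign of a weighted sum of its Boolean inputs. A multiple threshold (LTM) element may change its output polynomially many times as the sum grows. Bohossian and Bruck classified these elements up to one conjecture: an LT function that has an LTM element with polynomial weights also has an LT element with polynomial weights.

We disprove the conjecture and determine how badly it fails. Every LT function of $n$ inputs can be realized with weights $n^{(1/2+o(1))n}$. We prove that, for all sufficiently large $n$: (i) for each fixed $\varepsilon>0$, some LT function has an LTM element with weights polynomial in $n$, of degree depending on $\varepsilon$, and yet needs LT weights $n^{(1/2-\varepsilon)n}$; (ii) for each fixed $k$, every LT function with LTM weights at most $n^k$ has LT weights at most $n^{(1/2-c)n}$, where $c>0$ depends only on $k$. Thus, under polynomial LTM weights, the exponent $1/2$ is approached but never attained.

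Category: Theory, Complexity Theory.

## 1 Introduction

The size of the weights of a neuron determines the precision with which it has to be built. For a Boolean linear threshold (LT) element with $n$ inputs the worst case is well understood. Integer weights of size $n^{(1/2+o(1))n}$ always suffice [Muroga 71]. Weights of size $n^{(1/2-o(1))n}$ are sometimes necessary, as shown in [Håstad 94] for powers of two and in [Alon 97] for all $n$. Exponential weights can be needed even to classify only inputs of bounded Hamming weight [Long 14].

Bohossian and Bruck [Bohossian 96] studied the LTM element, which compares one weighted sum with many thresholds. Their main result classifies $LT$, $LTM$, the polynomial-weight subclasses $\widehat{LT}$ and $\widehat{LTM}$, and the class $\widehat{LT}_2$ of depth-2 threshold circuits with polynomial size and weights. Using [Goldmann 93], they placed $LTM$ properly inside $\widehat{LT}_2$. They also showed that $LT$ and $\widehat{LTM}$ are incomparable. One relation was left undecided, and they conjectured that

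$$\widehat{LT}=LT\cap\widehat{LTM}.$$

In other words, additional thresholds should not save much weight on a function that needs only one. We know of no earlier resolution of this conjecture. Our contributions are:

- We complete the classification by showing that the conjecture is false.
- We show that it fails by nearly the largest possible amount. For every fixed $\varepsilon>0$, the class $LT\cap\widehat{LTM}$ contains functions that need LT weights $n^{(1/2-\varepsilon)n}$.
- We show that $\varepsilon$ cannot be removed. Every family in $LT\cap\widehat{LTM}$ has LT weights at most $n^{(1/2-c)n}$ for large $n$, with $c>0$ depending on the family. In particular, the functions of [Håstad 94] and [Alon 97] are not in $\widehat{LTM}$.

### 1.1 Definitions and Examples

Inputs are vectors $x\in\{0,1\}^n$, and $\log$ is to base 2. We set $sgn(t)=1$ for $t\ge0$ and $sgn(t)=0$ otherwise.

**Definition 1** *(LT Weight)*
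A function $f$ is in $LT$ if $f(x)=sgn(u_0+u\cdot x)$ for some $u_0\in\mathbb Z$ and $u\in\mathbb Z^n$. The least possible value of $\|u\|_1$ is denoted $wt(f)$.

Allowing real coefficients gives the same set of functions.

**Definition 2** *(LTM Weight)*
For a Boolean function $f$, let $mwt(f)$ be the least value of $\|w\|_1$ over all $w\in\mathbb Z^n$ such that $f(x)=h(w\cdot x)$ for some $h:\mathbb Z\to\{0,1\}$.

A family of functions is in $\widehat{LT}$ if $wt$ is polynomial in $n$, and in $\widehat{LTM}$ if $mwt$ is. The sum $w\cdot x$ takes at most $\|w\|_1+1$ values, so in the second case $h$ automatically needs only polynomially many transitions.

A small gap between the two measures follows from known results by padding.

**Example 1** *(A Quasi-Polynomial Gap)*
Take an LT function of maximum weight on $m=\lfloor\log n\rfloor$ of the $n$ variables. The weights $1,2,\dots,2^{m-1}$ show that $mwt(f)<n$. By [Alon 97], $wt(f)=m^{(1/2+o(1))m}=n^{\Theta(\log\log n)}$.

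The true gap is far larger.

**Theorem 3** *(The Weights of $LT\cap\widehat{LTM}$)*

(a) For every integer $k\ge1$ there is $c>0$ such that, for all sufficiently large $n$, every $n$-variable $f\in LT$ with $mwt(f)\le n^k$ satisfies
$$wt(f)\le n^{(1/2-c)n}.$$

(b) For every $\varepsilon>0$ there is $k$ such that, for all sufficiently large $n$, some $n$-variable $f\in LT$ with $mwt(f)\le n^k$ satisfies
$$wt(f)\ge n^{(1/2-\varepsilon)n}.$$

### 1.2 Organization

Section 2 proves Theorem 3, first the inclusion (a) and then the separation (b). Section 3 draws consequences for weight precision and for the entropy method of [Bohossian 96]. Section 4 lists what remains open.

## 2 Classification of $LT\cap\widehat{LTM}$

Besides textbook inequalities and the prime number theorem, we use two combinatorial results.

- [Sauer 72]: If a subset of $\{0,1\}^s$ has more than $\sum_{i<j}\binom si$ elements, then it *shatters* some $j$ positions, that is, it shows all $2^j$ patterns on them.
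- [Erdős 45]: Given $M$ real numbers of absolute value at least $\Delta>0$, at most $\binom M{\lfloor M/2\rfloor}\le 2^M/\sqrt{M+1}$ of their $2^M$ subset sums lie in any one open interval of length $\Delta$.

### 2.1 Inclusion

The general upper bound of [Muroga 71] applies Cramer's rule at a vertex of the polyhedron of valid weights. We show that when $mwt(f)$ is small, almost all the equations defining the vertex can be taken sparse.

Fix $k$ and set
$$j=2k+1,\qquad a=\frac1{j\,2^{j+4}},\qquad d=n^{1-a}.$$
A vector in $\{0,\pm1\}^n$ is *short* if it has at most $d$ nonzero entries.

Let $w\in\mathbb Z^n$ and let $\prec$ be a translation-invariant total order on $\mathbb Z^n$. Call $x\in\{0,1\}^n$ *reduced* if there is no $x'\in\{0,1\}^n$ such that $x'\prec x$, $w\cdot x'=w\cdot x$, and $x'-x$ is short. Local improvements of this kind are familiar from integer programming [Graver 75]. The sampling step below follows [Dudley 78].

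**Lemma 4** *(Few Reduced Points Are Far Apart)*
Let $\|w\|_1\le n^k$, with $n$ sufficiently large in terms of $k$. Every set of reduced points with pairwise Hamming distances greater than $d$ has fewer than $\sqrt n$ elements.

**Proof:** Otherwise there is such a set $Z$ of size $M=\lceil n^{2ja}\rceil\le\sqrt n$. Draw $s=\lceil3n^a\ln M\rceil$ coordinates independently and uniformly. For large $n$ we have $s+1\le n^{2a}$.

Two given points of $Z$ agree on the sample with probability at most $(1-n^{-a})^s\le M^{-3}$. So with probability at least $1/2$ the sample distinguishes all points of $Z$. In that case $Z$ shatters $j$ positions of the sample, because $\sum_{i<j}\binom si\le(s+1)^{j-1}<M$. By the union bound, $Z$ shatters at least a fraction $1/(2s^j)$ of the tuples in $[n]^j$.

A shattered tuple has a list of witnesses $(x^\tau)_{\tau\in\{0,1\}^j}$ in $Z$, where $x^\tau$ shows the pattern $\tau$ on the tuple. There are at most $M^{2^j}=O(n^{1/8})$ lists, and $s^j\le n^{1/64}$. Hence, for large $n$, one list serves at least a fraction $n^{-1/2}$ of all tuples. The tuples it serves form the product $A_1\times\dots\times A_j$, where
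$$A_i=\{t\in[n]:\ x^\tau_t=\tau_i\text{ for all }\tau\}.$$
These sets are disjoint, and each has at least $m=\lceil\sqrt n\rceil$ elements.

List $m$ elements of each $A_i$ in some order. Consider the $0/1$ vectors obtained by choosing an initial segment of each of these $j$ sequences. There are $(m+1)^j>n^k+1$ of them, so two have the same inner product with $w$. Their difference $z$ is nonzero and satisfies $w\cdot z=0$. It is short because $jm\le d$. It vanishes outside $\bigcup A_i$, and on each $A_i$ it is either nonnegative or nonpositive. Replacing $z$ by $-z$ if necessary, we have $z\prec0$.

Let $\tau_i=0$ if $z$ is nonnegative on $A_i$, and $\tau_i=1$ otherwise. Then $x^\tau+z\in\{0,1\}^n$, so $x^\tau$ is not reduced. This is a contradiction. □

**Proof of Theorem 3(a):** Let $f(x)=h(w\cdot x)$ be in $LT$, with $\|w\|_1\le n^k$. Consider the polyhedron of all $(u_0,u)\in\mathbb R^{n+1}$ such that
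$$u_0+u\cdot x\ge1\ \text{ if }f(x)=1,\qquad u_0+u\cdot x\le-1\ \text{ if }f(x)=0.$$
It is nonempty and contains no line, so it has a vertex $(u_0,u)$. Let $T^\pm$ be the sets of inputs with $u_0+u\cdot x=\pm1$. These equations determine the vertex uniquely.

Order $\mathbb Z^n$ by the value of $u\cdot x$, breaking ties lexicographically. Suppose $x\in T^+$, and let $x'\prec x$ be an input with $w\cdot x'=w\cdot x$. Then $f(x')=1$ and $u\cdot x'\le u\cdot x$, so $x'\in T^+$. Hence every point of $T^+$ is joined to a reduced point by a path of short steps inside $T^+$.

Let $Z^+$ be a maximal set of reduced points of $T^+$ with pairwise distances greater than $d$. Every point of $T^+$ is joined to $Z^+$ by short steps inside $T^+$, and $|Z^+|<\sqrt n$ by Lemma 4. Ordering by $-u\cdot x$ gives a set $Z^-\subseteq T^-$ with the same properties.

The vertex is therefore determined by fewer than $2\sqrt n$ equations $u_0+u\cdot x=\pm1$ with $x\in Z^\pm$, together with equations $u\cdot z=0$ with $z$ short. Choose $n+1$ independent equations among these. Including the right-hand side, rows of the first kind have length at most $\sqrt{n+2}$, and rows of the second kind have length at most $\sqrt d$.

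Multiply the vertex by the absolute value of the determinant of this system. By Cramer's rule and Hadamard's inequality, the result is an integer representation of $f$ with entries of absolute value at most
$$(n+2)^{\sqrt n}\,d^{(n+1)/2}=n^{(1/2-a/2+o(1))n}.$$
Summing over the $n$ weights proves the claim with $c=a/3$. □

### 2.2 Separation

The construction has three parts. Lemma 5 reduces the problem to finding a few linear equations whose Boolean solutions are few in number but badly conditioned. Lemma 7 supplies a circulant sign matrix with a large determinant, whose rows can be singled out by a few equations. The final proof turns this determinant into a growth rate for weights.

Lemma 5 uses two known devices. Labelling independent points so as to turn a badly conditioned matrix into a threshold function is the approach of [Alon 97]. Merging several sums into one by using a large base is standard; see for example [Williams 14].

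**Lemma 5** *(From Equations to Threshold Functions)*
Let $S\subseteq\{0,1\}^n$ be the solution set of $e$ linear equations whose coefficients and right-hand sides are integers of absolute value at most $A$, where $A$ is a positive integer. Let $X\subseteq S$, $y'\in X$, $y\in S$, $z\in\{0,\pm1\}^n$ and $\Lambda>0$. Call $u\in\mathbb R^n$ *balanced* if $u\cdot x$ is constant on $X$. Suppose that

1. every balanced $u$ satisfies $u\cdot z=\Lambda\,u\cdot(y-y')$, and
2. some balanced $u$ satisfies $u\cdot(y-y')\ne0$.

Then there is $f\in LT$ with
$$wt(f)\ge\Lambda,\qquad mwt(f)\le(n|S|^2+1)\big((n+1)A+1\big)^e.$$

**Proof:** By 1, the vector $z-\Lambda(y-y')$ lies in the span of the differences of points of $X$. By 2, $y$ is outside the affine hull of $X$. Let $X_1$ consist of $y$ and a maximal affinely independent subset of $X$. Then $X_1$ is affinely independent, and we can write
$$z=\sum_{x\in X_1}c_x\,x,\qquad \sum_{x\in X_1}c_x=0,\qquad c_y=\Lambda.$$
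In particular $\sum|c_x|\ge2\Lambda$. Choose an affine function $g$ that equals $1$ at the points of $X_1$ with $c_x>0$, and $-1$ at the other points of $X_1$.

Let $Q=(n+1)A+1$. Add up the equations with multipliers $1,Q,\dots,Q^{e-1}$ to get one equation $w\cdot x=t$, with $\|w\|_1<Q^e$. On the cube, the two sides of each original equation differ by less than $Q$. Hence the Boolean solution set of $w\cdot x=t$ is exactly $S$. Take $M$ greater than the maximum of $|g|$ on the cube, and define the LT function
$$f(x)=sgn\big(M(w\cdot x-t)+g(x)\big).$$

Let $(u_0,u)$ be any integer representation of $f$. For $x\in X_1$, the number $u_0+u\cdot x+\frac12$ has absolute value at least $\frac12$, and it is positive exactly when $c_x>0$. Therefore
$$\|u\|_1\ge u\cdot z=\sum_{x\in X_1}c_x\left(u_0+u\cdot x+\tfrac12\right)\ge\Lambda.$$

For the LTM weight, pick $v$ uniformly from $\{1,\dots,|S|^2\}^n$. Two given points of $S$ have the same inner product with $v$ with probability at most $|S|^{-2}$. So for some $v$ the map $x\mapsto v\cdot x$ is injective on $S$. Put $w'=(n|S|^2+1)w+v$. Then $w'\cdot x$ determines both $w\cdot x$ and $v\cdot x$. If $w\cdot x\ne t$, the first of these determines $f(x)$. If $w\cdot x=t$, the second determines $x$ itself. Hence $mwt(f)\le\|w'\|_1\le(n|S|^2+1)Q^e$. □

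From now on the name of a variable also denotes its unit vector, and $u(a)$ is the coordinate of $u$ at the variable $a$.

**Example 2** *(An Exponential Gap)*
This example is in the spirit of [Long 14]. Take $n=2m+2$ variables $a_i,b_i$, $0\le i\le m$, with $m\ge2$, and the single equation saying that exactly three variables equal 1. Let $X$ consist of the points $a_i+b_i+a_{i+1}$ and $a_i+b_i+b_{i+1}$ for $i<m$.

A balanced $u$ with value $C$ on $X$ satisfies $u(a_{i+1})=C-2u(a_i)$ for $1\le i<m$. Thus condition 1 holds with
$$y'=a_0+b_0+a_1,\quad y=a_0+b_0+a_2,\quad z=(-1)^m(a_m-a_{m-1}),\quad \Lambda=2^{m-2}.$$
The choice $u(a_i)=u(b_i)=(-2)^i$ gives condition 2. We obtain $wt(f)\ge2^{n/2-3}$ and $mwt(f)=O(n^8)$.

Example 2 gains a constant factor per variable. To gain nearly $\sqrt n$ per variable we use dense points, while keeping $S$ of polynomial size. The following property makes this possible.

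**Definition 6** *(Simple Matrix)*
A $\pm1$ matrix is *$(C,p)$-simple* if each column $\beta$ can be given a point $y(\beta)\in\mathbb Z^C\cap[-p,p]^C$, and each row $\alpha$ a real polynomial $Q_\alpha$ of degree at most $C$, so that $Q_\alpha(y(\beta))$ is nonzero and has the sign of the $(\alpha,\beta)$ entry.

An entrywise or Kronecker product of a $(C,p)$-simple matrix and a $(C',p)$-simple matrix is $(C+C',p)$-simple: concatenate the points and multiply the polynomials.

Geometric matrices with many large eigenvalues are known from range searching [Chazelle 98]. We need one that is circulant and whose determinant has a nearly optimal exponent. For a prime $p$ and $\sigma:\mathbb Z_p\to\mathbb R$, write $\omega=e^{2\pi i/p}$ and $\hat\sigma(\xi)=\sum_t\sigma(t)\omega^{\xi t}$.

**Lemma 7** *(Simple Circulants with Large Determinant)*
For every $0<\delta<1/10$ there is $C$ such that, for every sufficiently large prime $p$, some $\sigma:\mathbb Z_p\to\{\pm1\}$ has the following properties:

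1. $\sum_t\sigma(t)=1$;
2. the matrix $(\sigma(\alpha-\beta))_{\alpha,\beta}$ is $(C,p)$-simple;
3. $\prod_{\xi\ne0}\hat\sigma(\xi)\ge p^{(1/2-3\delta)p}$.

**Proof:** Fix $m$ with $m/(m+3)\ge1-\delta$. Let $q=\lfloor p^{1/(m+3)}\rfloor$ and
$$P=\{(v,|v|^2):\ v\in\mathbb Z^m,\ |v|^2\le mq^2\}\subset\mathbb Z^{m+1}.$$
Then $q^m\le|P|=O(q^m)=o(p)$, and the vectors $v$ that occur are distinct modulo $p$. Throughout, $p\to\infty$ and implied constants may depend on $\delta$.

*Step 1: an exponential sum.* For $c\in\mathbb Z_p^{m+1}$ let $\theta(c)=\sum_{s\in P}\omega^{c\cdot s}$. We claim that there is $\kappa=\kappa(m)>0$ such that, for uniform $c$,
$$\mathbb E_c|\theta(c)|\ge8\kappa\sqrt{|P|}.\tag{1}$$

Write $c=(a,b)$ with $a\in\mathbb Z_p^m$. Let $g_1(a_1,b)=\sum_{v=1}^q\omega^{a_1v+bv^2}$ and $g(a,b)=\prod_{l=1}^mg_1(a_l,b)$. The mean of $|g_1|^4$ counts the quadruples in $[q]^4$ with $v_1+v_2\equiv v_3+v_4$ and $v_1^2+v_2^2\equiv v_3^2+v_4^2$ modulo $p$. These congruences force $\{v_1,v_2\}=\{v_3,v_4\}$, so the mean is at most $2q^2$. Hence $\mathbb E_{a_1}|g_1|^4\le4q^2$ for at least half of all $b$.

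Fix such a $b$, and take norms with respect to uniform $a$. Then $\|g\|_4^2\le(2q)^m$ and $\|\theta\|_2=\sqrt{|P|}$. Every term of $g$ is a term of $\theta$, so $\mathbb E_a\,\theta\bar g=q^m$. Hölder's inequality with exponents $2,4,4$ gives
$$q^m\le\|\theta\|_1^{1/2}\,\|\theta\|_2^{1/2}\,\|g\|_4.$$
Thus $\|\theta\|_1\ge2^{-m}q^m/\sqrt{|P|}$, and (1) follows.

*Step 2: the construction.* Let $K=\lceil8/(\kappa\delta)^2\rceil$. For $1\le j\le K$ choose $r_j\in\mathbb Z_p$ and $c_j\in\mathbb Z_p^{m+1}$ independently and uniformly. Let $\sigma_0(t)=1$ for $t\in\{0,\dots,(p-1)/2\}$, and $\sigma_0(t)=-1$ for the other residues. Define
$$n_j(t)=|\{s\in P:\ r_j+c_j\cdot s=t\}|,\qquad H(t)=\sum_{j=1}^K\big(n_j(t)+n_j(-t)\big),$$
$$\sigma(t)=\sigma_0(t)(-1)^{H(t)}.$$
Then $\sigma(0)=1$, and $\sigma(-t)=-\sigma(t)$ for $t\ne0$. This gives property 1, and also
$$\hat\sigma(\xi)=1+iI(\xi),\qquad I(\xi)=\sum_t\sigma(t)\sin(2\pi\xi t/p).\tag{2}$$

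*Step 3: property 2 holds with probability $1-o(1)$.* Represent $\alpha$ and $\beta$ by integers in $[0,p-1]$, and let $t=\alpha-\beta$. Then $\sigma_0(t)$ is the sign of $(2t+1)(p-2t)(p+2t)$, so the matrix of $\sigma_0$ is $(3,p)$-simple. By closure under products, it remains to treat the $2K$ matrices $(-1)^{n_j(\alpha-\beta)}$ and $(-1)^{n_j(\beta-\alpha)}$.

Fix $j$ and let $\mathcal L=\{s\in\mathbb Z^{m+1}:c_j\cdot s\equiv0 \pmod p\}$. Give $\mathbb R^{m+1}$ the Euclidean norm defined by $\|(v,h)\|^2=|v|^2/q^2+h^2/q^4$. The set $P$ lies in the ball of radius $m+1$ about the origin. The ball of radius $2(m+1)$ contains $O(q^{m+2})=o(p)$ nonzero integer points. Each is nonzero modulo $p$, so it belongs to $\mathcal L$ with probability $1/p$. With probability $1-o(1)$ none of them does, and we assume this. In particular $c_j\ne0$.

Let $V$ be the Voronoi cell of $\mathcal L$ at the origin. It is a symmetric convex body containing $P$. Since $p\mathbb Z^{m+1}\subseteq\mathcal L$, it lies in $[-p/2,p/2]^{m+1}$. The sets $\lambda+V$ with $\lambda\in\mathcal L\cap3V$ have disjoint interiors and lie in $4V$, so
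$$|\mathcal L\cap3V|\le4^{m+1}.$$

For every $\beta\in\mathbb Z_p$ choose an integer point $y(\beta)\in V$ with $c_j\cdot y(\beta)\equiv\beta$. The integer solutions of $r_j+c_j\cdot s\equiv\alpha-\beta$ are the points $s=y(\alpha-r_j)-y(\beta)+\lambda$ with $\lambda\in\mathcal L$. If such a point is in $P$, then $\lambda\in3V$. The quartic
$$Q(v,h)=(mq^2+1)(h-|v|^2)^2+|v|^2-mq^2-\tfrac12$$
is negative on $P$ and positive at all other integer points. Hence $(-1)^{n_j(\alpha-\beta)}$ is the sign of
$$\prod_{\lambda\in\mathcal L\cap3V}Q\big(y(\alpha-r_j)-y(\beta)+\lambda\big),$$
a polynomial of degree at most $4^{m+2}$ in $y(\beta)$. For $n_j(\beta-\alpha)$, use the points $y(\beta)-y(\alpha+r_j)+\lambda$ instead. This proves property 2 with $C=3+2K\cdot4^{m+2}$.

*Step 4: a linear approximation of $I(\xi)$.* Let $F_\xi(t)=\sigma_0(t)\sin(2\pi\xi t/p)$. This function is even, vanishes at $0$, and satisfies $|F_\xi|\le1$. The identity $(-1)^H=1-2H+4\lfloor H/2\rfloor$ gives
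$$I(\xi)=\sum_tF_\xi(t)-4\sum_{j=1}^KY_j(\xi)+e(\xi),\tag{3}$$
where
$$Y_j(\xi)=\sum_{s\in P}F_\xi(r_j+c_j\cdot s),\qquad e(\xi)=4\sum_{t\ne0}\lfloor H(t)/2\rfloor F_\xi(t).$$

The $K|P|$ residues $r_j+c_j\cdot s$ are uniform and pairwise independent. For $t\ne0$, $H(t)$ counts those that fall in $\{t,-t\}$. Therefore
$$\mathbb E\lfloor H(t)/2\rfloor^2\le\mathbb E\binom{H(t)}2\le\frac{2K^2|P|^2}{p^2}.$$
By Parseval's identity,
$$\frac1p\sum_\xi\mathbb E\,e(\xi)^2\le\frac{32K^2|P|^2}p=o(|P|).\tag{4}$$

*Step 5: the linear part is spread out.* Write $\tilde F(\eta)=\frac1p\sum_tF(t)\omega^{-\eta t}$. Then
$$\tilde F_\xi(\xi+1)=\frac{\tilde\sigma_0(1)-\tilde\sigma_0(2\xi+1)}{2i}.$$
Taking the imaginary part shows that $|\tilde\sigma_0(1)|\ge\frac1p\sum_t|\sin(2\pi t/p)|\ge\frac12$. By Parseval's identity, $|\tilde\sigma_0(\eta)|>\frac14$ for at most 16 values of $\eta$. So all but at most 17 values of $\xi$ satisfy $\xi+1\ne0$ and $|\tilde F_\xi(\xi+1)|\ge\frac18$. Fix such a $\xi$.

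The variables $Y_j=Y_j(\xi)$ are independent copies of one variable $Y$, which depends on a pair $(r,c)$. By pairwise independence, $Y$ has variance at most $|P|$. For every fixed $c$ and every real $\mu$,
$$\mathbb E_r|Y-\mu|\ge\left|\mathbb E_r(Y-\mu)\omega^{-(\xi+1)r}\right|=|\tilde F_\xi(\xi+1)|\,\big|\theta((\xi+1)c)\big|.$$
Averaging over $c$ and using (1) gives $\mathbb E|Y-\mu|\ge\kappa\sqrt{|P|}$.

Thus an independent copy $Y'$ satisfies $\mathbb E|Y-Y'|\ge\kappa\sqrt{|P|}$ and $\mathbb E(Y-Y')^2\le2|P|$. Put $\Delta=\frac\kappa2\sqrt{|P|}$. The Paley–Zygmund inequality yields
$$\Pr\big[|Y-Y'|\ge\Delta\big]\ge\kappa^2/8.$$

Generate each $Y_j$ by drawing two independent copies of $Y$ and selecting one with a fair coin. Let $M$ be the number of indices $j$ whose two copies differ by at least $\Delta$. Condition on all the copies and on the coins of the other indices. By [Erdős 45], $\sum_jY_j$ then falls in a given open interval of length $\Delta$ with probability at most $(M+1)^{-1/2}$.

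The variable $M$ is binomial with $K$ trials and success probability at least $\kappa^2/8$. Hence $\mathbb E(M+1)^{-1}\le8/(\kappa^2K)\le\delta^2$, and so $\mathbb E(M+1)^{-1/2}\le\delta$. It follows that
$$\Pr\Big[\Big|\sum_tF_\xi(t)-4\sum_jY_j\Big|<2\Delta\Big]\le\delta.\tag{5}$$

*Step 6: conclusion.* By (4), the expected fraction of $\xi$ with $|e(\xi)|>\Delta$ is $o(1)$. By (3) and (5), the expected fraction with $|I(\xi)|<\Delta$ is therefore at most $\delta+o(1)$. This fraction exceeds $3\delta$ with probability at most $\frac13+o(1)$. Fix an outcome in which it is at most $3\delta$ and property 2 holds.

The numbers $\hat\sigma(\xi)$ with $\xi\ne0$ come in conjugate pairs. By (2), each has modulus at least $\max(1,|I(\xi)|)$. Since $I(0)=0$, their product is at least $\Delta^{(1-3\delta)p}$. Finally $\Delta\ge p^{(1-\delta)/2-o(1)}$, which gives property 3. □

We now use $\sigma$ to force the weights to grow. The variables are arranged in layers. Passing from one layer to the next applies a convolution and then a dilation. Over $p-1$ layers, each coordinate of a frequency with nonzero coordinates runs through all nonzero residues. So all these frequencies are multiplied by the same large number $\lambda$. This provides nearly as many independent multiplications by $\lambda$ as there are variables in a layer, and we connect them in series.

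**Proof of Theorem 3(b):** Fix $0<\delta<1/10$ and an integer $D\ge2$ such that
$$\left(\tfrac12-3\delta\right)\frac D{D+1}>\tfrac12-\varepsilon.$$
Implied constants depend only on $\delta$ and $D$. Let $p$ be a large prime, take $\sigma$ and $C$ from Lemma 7, and let $g$ generate the multiplicative group $\mathbb Z_p^*$. Put
$$G=\mathbb Z_p^D,\qquad L=p-1,\qquad J=(p-1)^D,\qquad \lambda=2^{-L}\Big(\prod_{\xi\ne0}\hat\sigma(\xi)\Big)^D.$$

*Step 1: sets determined by their sums.* For $\alpha\in G$ let
$$\rho(\alpha)=\prod_{l=1}^D\sigma(\alpha_l),\qquad R_\alpha=\{\beta\in G:\rho(\alpha-\beta)=1\}.$$
Since $\sum_\alpha\rho(\alpha)=1$, every $R_\alpha$ has size $R=(p^D+1)/2$.

The matrix $\rho(\alpha-\beta)$ is a Kronecker power, so it is $(CD,p)$-simple. Let $\gamma(\beta)$ list all monomials of degree at most $CD$ in the point attached to column $\beta$, including the constant $1$. This vector has $O(1)$ integer entries of size $p^{O(1)}$.

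For each $\alpha$, some linear functional of $\gamma(\beta)$ is positive on $R_\alpha$ and negative elsewhere. Among all subsets of $G$, only $R_\alpha$ maximizes the sum of this functional. Hence, for $U\subseteq G$,
$$\sum_{\beta\in U}\gamma(\beta)=\sum_{\beta\in R_\alpha}\gamma(\beta)\quad\Longrightarrow\quad U=R_\alpha.\tag{6}$$
Using convexity to exclude unwanted solutions of a linear equation is an idea familiar from [Behrend 46].

*Step 2: data variables.* There is a data variable $x_{\ell,\beta}$ for each layer $0\le\ell\le L+2$ and each $\beta\in G$. Write $e_{\ell,\beta}$ for its unit vector. Define the linear map
$$\Gamma(x)=\Big(\sum_{\ell\text{ even},\,\beta}x_{\ell,\beta}\gamma(\beta),\ \sum_{\ell\text{ odd},\,\beta}x_{\ell,\beta}\gamma(\beta),\ \sum_{\ell,\beta}\ell\,x_{\ell,\beta},\ \sum_{\ell,\beta}\ell^2x_{\ell,\beta}\Big).$$

For $0\le\ell\le L+1$ and $\alpha\in G$, define the *dense pattern*
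$$E_{\ell,\alpha}=e_{\ell+1,g\alpha}+\sum_{\beta\in R_\alpha}e_{\ell,\beta}.$$
The first two components of $\Gamma(E_{\ell,\alpha})$ depend only on $\alpha$ and the parity of $\ell$. The last two depend only on $\ell$. So we can write
$$\Gamma(E_{\ell,\alpha})=A_{\alpha,\,\ell\bmod2}+B_\ell,$$
where each $A_{\alpha,\pi}$ vanishes in the last two components and each $B_\ell$ vanishes in the first two.

List the elements of $(\mathbb Z_p^*)^D$ as $\beta_1,\dots,\beta_J$. For $T\subseteq[D]$, let $\beta_s^T$ be $\beta_s$ with its coordinates in $T$ replaced by $0$. Put
$$\phi_s=\sum_T(-1)^{|T|}\big(e_{2,\beta_s^T}-e_{0,\beta_s^T}\big),\qquad \psi_s=\sum_T(-1)^{|T|}\big(e_{L+2,\beta_s^T}-e_{L,\beta_s^T}\big).$$
Each of these vectors carries opposite entries on two even layers, and its entries sum to zero on each layer. Hence $\Gamma(\phi_s)=\Gamma(\psi_s)=0$.

Define $r_1=\phi_1$ and $r_s=\phi_s-\psi_{s-1}$ for $2\le s\le J$. These vectors have entries in $\{0,\pm1\}$. Split each into its positive and negative parts, $r_s=r_s^+-r_s^-$. Both parts are $0/1$ vectors with at most $2^{D+1}$ ones, and $\Gamma(r_s^+)=\Gamma(r_s^-)$.

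*Step 3: key variables and equations.* We add further variables, called keys. Each has a vector attached to it, called its tag.

| Key | Range | Tag |
|---|---|---|
| $a_{\alpha,\pi}$ | $\alpha\in G$, $\pi\in\{0,1\}$ | $A_{\alpha,\pi}$ |
| $a_s$ | $1\le s\le J$ | $\Gamma(r_s^+)-B_0$ |
| $b_\ell$ | $0\le\ell\le L+1$ | $B_\ell$ |

There are $(p+2)p^D$ data variables and $O(p^D)$ keys, for a total of $n_p=(1+o(1))p^{D+1}$ variables. We require that

- exactly one $a$-key equals 1;
- exactly one $b$-key equals 1;
- $\Gamma(x)$ is the sum of the tags of the keys that equal 1.

These are $O(1)$ linear equations with integer coefficients of size $p^{O(1)}$. Let $S$ be their Boolean solution set.

We claim that $|S|=p^{O(1)}$. There are $p^{O(1)}$ choices for the two keys that equal 1, so fix one choice.

If the $a$-key is $a_s$, the constant entry of $\gamma$ shows that at most $2^{D+1}$ data variables equal 1. This leaves $p^{O(1)}$ possibilities.

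Suppose instead that the keys are $a_{\alpha,\pi}$ and $b_\ell$, where $\ell$ need not have parity $\pi$. Then exactly $R+1$ data variables equal 1. Their layer numbers $\ell'$ have the same sum, and the same sum of squares, as $R$ copies of $\ell$ and one copy of $\ell+1$. Thus $\sum(\ell'-\ell)(\ell'-\ell-1)=0$. Every term is nonnegative, so all the ones lie in layers $\ell$ and $\ell+1$. By (6), whichever of these layers has parity $\pi$ holds exactly the set $R_\alpha$. The other layer holds a single one, which leaves at most $p^D$ possibilities. This proves the claim.

The set $S$ contains the *dense points* $E_{\ell,\alpha}+a_{\alpha,\,\ell\bmod2}+b_\ell$ and the *sparse points* $r_s^\pm+a_s+b_0$. Put
$$y=r_1^++a_1+b_0,\qquad y'=r_1^-+a_1+b_0,\qquad z=\psi_J.$$
Let $X$ consist of all dense and sparse points except $y$. We verify the two conditions of Lemma 5 with $\Lambda=\lambda^J$.

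*Step 4: one pass through the layers.* We show that every $u$ for which $u\cdot x$ is constant on the dense points satisfies
$$u\cdot\psi_s=\lambda\,u\cdot\phi_s\qquad(1\le s\le J).\tag{7}$$

Write $u_\ell(\beta)=u\cdot e_{\ell,\beta}$, and $d_\ell=u_{\ell+2}-u_\ell$ for $0\le\ell\le L$. For $0\le\ell<L$, compare the dense points with indices $(\ell+2,\alpha)$ and $(\ell,\alpha)$. They have the same $a$-key, so
$$d_{\ell+1}(g\alpha)+\sum_{\beta\in R_\alpha}d_\ell(\beta)=u(b_\ell)-u(b_{\ell+2}).$$
The indicator of $R_\alpha$ is $(1+\rho(\alpha-\beta))/2$. Hence
$$d_{\ell+1}(g\alpha)=-\frac12\sum_\beta\rho(\alpha-\beta)\,d_\ell(\beta)+k_\ell,$$
where $k_\ell$ does not depend on $\alpha$.

Take Fourier transforms on $G$, with $\hat d(\xi)=\sum_\beta d(\beta)\omega^{\xi\cdot\beta}$. For $\xi\in(\mathbb Z_p^*)^D$ the constant disappears, and we get
$$\hat d_{\ell+1}(g^{-1}\xi)=-\frac12\Big(\prod_{l=1}^D\hat\sigma(\xi_l)\Big)\hat d_\ell(\xi).$$
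Apply this $L$ times. The number $L$ is even, $g^L=1$, and each $g^{-\ell}\xi_l$ runs once through $\mathbb Z_p^*$. Therefore
$$\hat d_L(\xi)=\lambda\,\hat d_0(\xi)\qquad\text{for all }\xi\in(\mathbb Z_p^*)^D.$$

For any $d:G\to\mathbb R$, Fourier inversion gives
$$\sum_T(-1)^{|T|}d(\beta_s^T)=p^{-D}\sum_{\xi\in G}\hat d(\xi)\prod_{l=1}^D\big(\omega^{-\xi_l\beta_{s,l}}-1\big),$$
and only $\xi\in(\mathbb Z_p^*)^D$ contribute to the right side. The left side is $u\cdot\phi_s$ for $d=d_0$ and $u\cdot\psi_s$ for $d=d_L$. This proves (7).

*Step 5: the conditions of Lemma 5.* Let $u$ be balanced. For $s\ge2$ both sparse points with key $a_s$ are in $X$, so $u\cdot\phi_s=u\cdot\psi_{s-1}$. Together with (7), this gives $u\cdot\psi_J=\lambda^J\,u\cdot\phi_1$. Since $y-y'=\phi_1$, condition 1 holds.

For condition 2 we construct $u$. Set every $u(b_\ell)$ to $0$, and let $u$ vanish on layers $0$ and $1$. On layer 2, put $u_2(\beta_s)=\lambda^{s-1}$ for all $s$, and $u_2=0$ elsewhere. Choose $u(a_{\alpha,0})$ and $u(a_{\alpha,1})$ so that $u\cdot x=0$ at the dense points with $\ell=0$ and $\ell=1$. Then choose $u_3,\dots,u_{L+2}$ in turn so that $u\cdot x=0$ at the dense points with $\ell=2,\dots,L+1$. This is possible because $\alpha\mapsto g\alpha$ is a bijection.

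Now $u\cdot\phi_s=\lambda^{s-1}$, so (7) gives $u\cdot r_s=0$ for $s\ge2$. Finally set $u(a_s)=-u\cdot r_s^-$. Then $u\cdot x=0$ on all of $X$, while $u\cdot(y-y')=1$.

*Step 6: counting.* Lemma 5 yields $f\in LT$ on $n_p$ variables with $mwt(f)=p^{O(1)}$ and
$$\log wt(f)\ge J\log\lambda\ge(p-1)^D\Big(D\big(\tfrac12-3\delta\big)p\log p-p\Big).$$
The right side equals
$$(1-o(1))\big(\tfrac12-3\delta\big)\frac D{D+1}\,n_p\log n_p.$$

Given $n$, take the largest prime $p$ with $n_p\le n$. By the prime number theorem, $n_p=(1-o(1))n$. Adding $n-n_p$ unused variables changes neither $wt$ nor $mwt$. The theorem follows from the choice of $\delta$ and $D$. □

Combined with the separations by comparison and parity in [Bohossian 96], this settles the remaining part of the classification:
$$\widehat{LT}\ \subsetneq\ LT\cap\widehat{LTM},\qquad LT\cap\widehat{LTM}\ \subsetneq\ LT,\qquad LT\cap\widehat{LTM}\ \subsetneq\ \widehat{LTM}.$$

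## 3 Applications

The two parts of Theorem 3 determine exactly which bounds on the LTM weight allow the extremal exponent $1/2$.

**Corollary 8** *(When the Exponent 1/2 Is Reached)*
Let $W(n)\ge1$, and let $T(n)$ be the maximum of $wt(f)$ over $n$-variable $f\in LT$ with $mwt(f)\le W(n)$. Then
$$\frac{\log T(n)}{n\log n}\to\frac12\quad\text{if and only if}\quad\frac{\log W(n)}{\log n}\to\infty.$$

**Proof:** If $\log W(n)/\log n\to\infty$, then Theorem 3(b) applies for every $\varepsilon$ once $n$ is large. The matching upper bound is that of [Muroga 71]. Otherwise there is $k$ with $W(n)\le n^k$ for infinitely many $n$, and Theorem 3(a) applies to all large $n$ among these. □

**Example 3** *(Precision)*
Fix $\varepsilon>0$ and take $f$ from Theorem 3(b). An LTM element computes $f$ with weights, thresholds and weighted sum of $O(\log n)$ bits each. Every single LT element for $f$ has a weight of at least $(\frac12-\varepsilon)n\log n-\log n$ bits. So polynomially many extra thresholds can reduce the word length exponentially, even for a function that one threshold can compute.

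**Example 4** *(Entropy)*
The entropy $E[f]$ of [Bohossian 96] is the largest number of distinct subfunctions obtained by assigning values to one fixed set of variables. It is used there to prove lower bounds on weights. A subfunction of $h(w\cdot x)$ is determined by a partial sum, so $E[f]\le mwt(f)+1$.

For each fixed $\varepsilon>0$, the functions of Theorem 3(b) therefore have polynomial entropy, although they need LT weights $n^{(1/2-\varepsilon)n}$. The entropy bound can thus miss almost all of the weight of a threshold function.

## 4 Conclusions

We have shown that $\widehat{LT}\ne LT\cap\widehat{LTM}$, which decides the relation left open in [Bohossian 96]. For families in $LT\cap\widehat{LTM}$, the limiting ratio of $\log wt(f)$ to $n\log n$ can be arbitrarily close to $1/2$ but cannot equal it.

Two questions remain. (i) How fast does the exponent approach $1/2$ under the restriction $mwt(f)\le n^k$? Our upper bound leaves a gap of $2^{-O(k)}$, and we have not tried to match this rate from below. (ii) The circulant of Lemma 7 is obtained by a probabilistic argument. Is there a closed-form construction with the same properties?
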